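# One Tangent Line Is Enough: Balanced Representations via $e^t\ge 1+t$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2023) showed that, for a rotated equiangular classifier and bounded features, cross entropy meets an explicit lower bound exactly when the features collapse to a regular simplex, whatever the class sizes. Existing proofs of such results trace equality through several inequalities or solve optimality conditions. In this paper, we apply $e^t\ge1+t$ to a single sample and complete a square. The distance to the simplex appears in the resulting estimate, so the bound, its equality case and a quantitative version follow together. We also give a short proof of their stability theorems, which removes the assumption of a bounded parameter space. The printed statements contain some errors, which we identify and correct.

## 1. Introduction

Classifiers trained on balanced data tend to map each class to one vertex of a regular simplex. This is *Neural Collapse* (Papyan et al., 2020). On long-tailed data the symmetry can break (Fang et al., 2021), and Yang et al. (2022) restore it by fixing the classifier. The *Representation-Balanced Learning* (RBL) framework of Gao et al. (2023), cited below as [G], fixes the shape of the classifier and learns its orientation.

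We take the main theorem of [G] to be its Thm. 4.2, which identifies the optimal features of RBL for every label distribution. The proof there uses four inequalities, each with its own equality condition. Ours has two steps.

**First Step.** We measure each logit margin from its value at the claimed optimum and apply $e^t\ge1+t$.

**Second Step.** We add the linear terms. Their sum is a positive multiple of the squared distance to the optimum plus the slack in the norm constraint.

The contributions are:

- A self-contained proof of [G, Thm. 4.2] that needs no analysis of equality cases and gives a quadratic remainder (Thm. 4.1).
- A short proof of the other two theorems, [G, Thms. 4.5 and 4.7], with fewer assumptions and no worse constants (Thms. 4.4 and 4.5).

Both items concern the corrected statements. In particular, the printed bound of [G, Thm. 4.2] lacks a square root and is false without it. Section 5.2 lists the corrections.

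## 2. Preliminary

Vectors are columns. Norms are Euclidean for vectors and Frobenius for matrices.

**Definition 2.1 (Equiangular Classifier).** Let $C\ge2$ and $c<1$. Unit vectors $m_1,\dots,m_C\in\mathbb R^n$ are *$c$-equiangular* if $\langle m_j,m_k\rangle=c$ for all $j\ne k$. We write
$$
\bar m=\frac1C\sum_{j=1}^C m_j,\qquad \mathcal N=1-\frac{1+(C-1)c}{C}=\frac{(C-1)(1-c)}{C}.
$$

Let $S=\{(x_i,y_i)\}_{i=1}^N$ be any training set with labels in $\{1,\dots,C\}$. Let $f(x;w)\in\mathbb R^d$ be the feature, and let $R\in\mathbb R^{n\times d}$ satisfy $R^\top R=I$. This covers both designs in [G]: $n=d$ when $C\le d$, and $n=C$ when $C>d$. The RBL objective is the cross entropy
$$
\mathcal L(w,R,S)=\frac1N\sum_{i=1}^N \mathrm{CE}_{y_i}\big(Rf(x_i;w)\big),\qquad
\mathrm{CE}_y(z)=\log\Big(1+\sum_{j\ne y}e^{-\langle m_y-m_j,\,z\rangle}\Big).
$$

## 3. Methodology

### 3.1. The Point of Tangency

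For a feature radius $\rho>0$, define
$$
z_y=\rho\,\frac{m_y-\bar m}{\sqrt{\mathcal N}},\qquad
\gamma=\frac{\rho(1-c)}{\sqrt{\mathcal N}}=\frac{C\rho\sqrt{\mathcal N}}{C-1}. \tag{1}
$$
We take tangents at $z_y$ for two reasons. All $C-1$ margins $\langle m_y-m_j,z_y\rangle$ equal $\gamma$, so one tangent line serves all the exponentials. Also, the vectors $m_y-m_j$ add up to a multiple of $z_y$, so the sum of the tangents can be compared directly with $\|z-z_y\|^2$.

### 3.2. Comparison in the Lie Algebra

Following Lezcano-Casado & Martínez-Rubio (2019), RBL runs SGD on a free matrix $B$. It sets $T=B-B^\top\in\mathfrak{so}(n)$ and takes $R$ to be the first $d$ columns of $e^T$.

Let $g$ be the loss and $\nabla_Tg$ its gradient on $\mathfrak{so}(n)$. Since $\nabla_Tg$ is skew-symmetric, $\langle\nabla_Tg,H-H^\top\rangle=\langle2\nabla_Tg,H\rangle$ for every matrix $H$. Hence $\nabla_Bg=2\nabla_Tg$, and a step of size $\beta$ in $B$ is exactly
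$$
T\leftarrow T-4\beta\,\nabla_Tg. \tag{2}
$$
Thus RBL is ordinary SGD in $(w,T)$. We compare two runs in these variables and apply the matrix exponential only once, at the end.

## 4. Theoretical Analysis

We treat feature learning first and stability second. The proofs are in Appendices B–D.

### 4.1. Feature Learning

**Theorem 4.1 (Feature Learning).** *Let $m_1,\dots,m_C$ be $c$-equiangular. For every label $y$ and every $z$ with $\|z\|\le\rho$,*
$$
\mathrm{CE}_y(z)\ge\log\left(1+(C-1)e^{-\gamma}\Big(1+\frac{\gamma}{2\rho^2}\|z-z_y\|^2\Big)\right). \tag{3}
$$
*Consequently, if $\|f(x_i;w)\|\le\rho$ for all $i$, then*
$$
\mathcal L(w,R,S)\ge\mathcal L^\star:=\log\left(1+(C-1)\exp\Big[-\frac{C\rho\sqrt{\mathcal N}}{C-1}\Big]\right), \tag{4}
$$
*with equality if and only if $Rf(x_i;w)=z_{y_i}$ for all $i$. The points $z_1,\dots,z_C$ form a regular simplex of radius $\rho$ centered at the origin.*

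*Remark 4.2.* A nearly optimal loss forces approximate collapse. Put $\kappa=2\gamma(1-e^{-\mathcal L^\star})$ and $s=\|z-z_y\|^2/(4\rho^2)\in[0,1]$. By (3) and concavity of the logarithm,
$$
\mathrm{CE}_y(z)-\mathcal L^\star\ge\log(1+\kappa s)\ge s\log(1+\kappa).
$$
Averaging over the samples gives
$$
\frac1N\sum_{i=1}^N\|Rf(x_i;w)-z_{y_i}\|^2\le\frac{4\rho^2}{\log(1+\kappa)}\big(\mathcal L(w,R,S)-\mathcal L^\star\big).
$$

### 4.2. Two-Parameter Model Stability

Here $x$ denotes a labeled sample and $S=\{x_i\}_{i=1}^N$ is i.i.d. The set $S^{(i)}$ has $x_i$ replaced by an independent copy. The parameters $w$ and $T$ range over Euclidean spaces.

**Assumption 4.3.** The loss $g(x;w;T)$ is nonnegative, and for all arguments
$$
\begin{aligned}
\|\nabla_Tg(x;w;T)-\nabla_Tg(x;w';T')\|&\le L_T\|T-T'\|+\ell_w\|w-w'\|,\\
\|\nabla_wg(x;w;T)-\nabla_wg(x;w';T')\|&\le \ell_T\|T-T'\|+L_w\|w-w'\|,
\end{aligned}
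$$
where $L_T,L_w>0$ and $\ell_T,\ell_w\ge0$.

From a fixed initial point $(w_1,T_1)$, SGD draws independent uniform indices $i_t$ and sets
$$
T_{t+1}=T_t-\eta_t^T\nabla_Tg(x_{i_t};w_t;T_t),\qquad
w_{t+1}=w_t-\eta_t^w\nabla_wg(x_{i_t};w_t;T_t).
$$
The step sizes are deterministic and nonnegative. The run $(w_t^{(i)},T_t^{(i)})$ on $S^{(i)}$ uses the same initial point and indices. Define
$$
\delta_t=\frac1N\sum_{i=1}^N\begin{bmatrix}\mathbb E\|T_t-T_t^{(i)}\|\\ \mathbb E\|w_t-w_t^{(i)}\|\end{bmatrix},\qquad
\varepsilon_t=\mathbb E\sqrt{\frac1N\sum_{k=1}^Ng(x_k;w_t;T_t)},
$$
and take the $\varepsilon_t$ to be finite. With $q=1-1/N$, put
$$
A_t=\begin{bmatrix}\eta_t^TL_T&\eta_t^T\ell_w\\ \eta_t^w\ell_T&\eta_t^wL_w\end{bmatrix},\qquad
F_t=I+qA_t,\qquad
v_t=\begin{bmatrix}\eta_t^T\sqrt{2L_T}\\ \eta_t^w\sqrt{2L_w}\end{bmatrix}.
$$
Finally, let $p(j,j)=v_j$ and $p(k,j)=F_k\cdots F_{j+1}v_j$ for $k>j$. Vector inequalities are coordinatewise.

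**Theorem 4.4 (Two-Parameter Stability).** *Under Assumption 4.3,*
$$
\delta_{t+1}\le b_{t+1}:=\frac2N\sum_{j=1}^tp(t,j)\,\varepsilon_j .
$$

For constant steps with $\eta^T\ell_w=\eta^w\ell_T$, the matrix $F$ is symmetric. Expanding $p(t,j)=F^{t-j}v$ in its eigenbasis gives the formula of [G, Thm. 4.5]. We next pass to the rotation.

**Theorem 4.5 (Stability of RBL).** *Run RBL with step size $\beta_t$ in $B$, and set $\eta_t^T=4\beta_t$. Suppose the loss, as a function of $w$ and $T\in\mathfrak{so}(n)$, satisfies Assumption 4.3. Then*
$$
\mathbb E\Big[\frac1N\sum_{i=1}^N\|R_{t+1}-R_{t+1}^{(i)}\|\Big]\le
\frac2N\min\Big\{\sum_{j=1}^tp(t,j)_1\,\varepsilon_j,\ \sum_{j=1}^t\big(h_1(j)+h_2(j)\big)\varepsilon_j\Big\},
$$
*where $h_1(j)=(N-1)\sum_{k=j}^tN^{k-t-1}p(k,j)_1$ and $h_2(j)=\sqrt{2L_T}\,N^{j-t}\eta_j^T$.*

*Remark 4.6.* The corrected [G, Thm. 4.7] is the second bound multiplied by a factor $\mathcal H(\Omega)L_\phi\ge1$. It assumes that all $T_t$ lie in a bounded set $\Omega$, and $\mathcal H(\Omega)=\max_{T\in\Omega}e^{\|T\|}$. Thm. 4.5 removes both the assumption and the factor.

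## 5. Comparisons

### 5.1. Earlier Proofs

The table compares proofs of Thm. 4.1 and of its closest special cases.

| Proof | Tools | How the optimum is identified |
|---|---|---|
| [G] | Gram matrix lemma, Jensen over classes, Jensen over samples, Cauchy–Schwarz, norm bound | Four equality conditions |
| E & Wojtowytsch (2020), logits in a ball | Compactness, strict convexity on hyperplanes, symmetry | Lagrange multiplier equations |
| Yang et al. (2023), centered classifier | Convex programming | KKT conditions |
| Appendix B | $e^t\ge1+t$, norm bound | The term $\Vert z-z_y\Vert^2$ in (3) |

The proof in [G] can itself be shortened by treating each sample separately. That version still uses Jensen over classes and Cauchy–Schwarz with its equality case, and it must check that Jensen is tight at the resulting point. Our saving over it is modest: one scalar inequality and one algebraic identity replace these steps and also supply the remainder.

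For stability, [G] follows $R_t$ through every update, using a perturbation bound for general matrix exponentials. Appendix D replaces this with one identity for skew-symmetric matrices.

### 5.2. Corrections to the Printed Statements

**Feature learning.** There are two corrections.

1. The statement of [G, Lem. 4.1] has $1+(C-c)$ where its proof has $1+(C-1)c$. We use the latter. The former would make $\mathcal N$ negative.
2. The exponent in [G, Thm. 4.2] has $\mathcal N$ where its proof yields $\sqrt{\mathcal N}$. The two agree for a centered classifier, where $\mathcal N=1$. In general the printed bound fails. Take two vertices of a centered equilateral triangle, so that $C=2$, $c=-1/2$ and $\mathcal N=3/4$. The features $z_y$ have loss $\log(1+e^{-\sqrt3\rho})$, which is below the printed $\log(1+e^{-3\rho/2})$. The constant in (4) is attained and cannot be improved.

**Stability.** There are four corrections.

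1. The statement of [G, Thm. 4.5] attaches $\ell_w,\ell_T$ to the maps $w\mapsto\nabla_wg$ and $T\mapsto\nabla_Tg$. Its proof uses them for $w\mapsto\nabla_Tg$ and $T\mapsto\nabla_wg$, as does Assumption 4.3.
2. Powers of a single matrix $F$ presuppose constant step sizes. Varying steps give the products in $p(k,j)$.
3. The printed $h_1(j)$ sums over $1\le k\le t-j+1$. It arises from reordering a sum over $1\le j\le k\le t$, so the range should be $j\le k\le t$.
4. The step size in [G, Thm. 4.7] must be that of $T$, which by (2) is four times that of $B$. Appendix E shows that the bound fails otherwise.

## 6. Conclusion

The optimal features of RBL are determined one sample at a time by a tangent line to the exponential, which explains why class sizes play no role. The stability of the learned rotation reduces to that of ordinary SGD, because the matrix exponential does not increase distances on $\mathfrak{so}(n)$.

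## References

Alcala, J., Andreeva, R., Kobzar, V. A., Mixon, D. G., Na, S., Sule, S., and Xie, Y. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

E, W. and Wojtowytsch, S. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420, 2020.

Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. arXiv:2101.12699, 2021.

[G] Gao, P., Xu, Q., Wen, P., Yang, Z., Shao, H., and Huang, Q. Feature directions matter: Long-tailed learning via rotated balanced representation. In *ICML*, PMLR 202, pp. 27542–27563, 2023.

Graf, F., Hofer, C., Niethammer, M., and Kwitt, R. Dissecting supervised contrastive learning. In *ICML*, 2021.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

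Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *ICML*, 2020.

Lezcano-Casado, M. and Martínez-Rubio, D. Cheap orthogonal constraints in neural networks: A simple parametrization of the orthogonal and unitary group. In *ICML*, 2019.

Lu, J. and Steinerberger, S. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.

Pan, L. and Cao, X. Towards understanding neural collapse: The effects of batch normalization and weight decay. arXiv:2309.04644, 2023.

Papyan, V., Han, X., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40):24652–24663, 2020.

Steele, J. M. *The Cauchy–Schwarz Master Class*. Cambridge University Press, 2004.

Yang, Y., Chen, S., Li, X., Xie, L., Lin, Z., and Tao, D. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? arXiv:2203.09081, 2022.

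Yang, Y., Yuan, H., Li, X., Lin, Z., Torr, P., and Tao, D. Neural collapse inspired feature-classifier alignment for few-shot class incremental learning. arXiv:2302.03004, 2023.

Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., and Qu, Q. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375, 2021.

## A. Related Work

We group the earlier work by the part of the argument it bears on.

**Fixed Classifiers.** Apart from [G], the closest result is Theorem 1 of Yang et al. (2022), which identifies the minimizers for $c=-1/(C-1)$ and arbitrary class sizes. Yang et al. (2023) prove a version through KKT conditions. E & Wojtowytsch (2020) had already minimized the loss term by term for logits in a ball, and noted that the answer does not depend on the class weights.

**Lower Bounds for Cross Entropy.** Two applications of Jensen's inequality appear in Lu & Steinerberger (2020) and Graf et al. (2021), who solve the harder problem in which the classifier also varies. Alcala et al. (2026) use the same method for a related simplex lemma. Fang et al. (2021) and Zhu et al. (2021) bound cross entropy below by affine functions of the logits, which is the nearest precedent for our first step. Normalizing at the extremal point and applying $e^t\ge1+t$ is the device in Pólya's proof of the AM–GM inequality (Steele, 2004, Ch. 2). What we add is to combine it with a completed square in this problem. Pan & Cao (2023) obtained quantitative collapse in a different setting, from a strongly convex form of Jensen's inequality.

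**Algorithmic Stability.** The coupling of two SGD runs comes from Hardt et al. (2016). On-average model stability and its control by the training loss come from Lei & Ying (2020). The two-block recursion in Appendix C is that of [G], and we claim no new idea there. The integral identity in Appendix D is the classical Duhamel formula.

## B. The Proof of Thm. 4.1

**Restatement of Theorem 4.1.** *Inequality (3) holds whenever $\|z\|\le\rho$. Hence features of norm at most $\rho$ give $\mathcal L\ge\mathcal L^\star$, with equality exactly when every $Rf(x_i;w)$ equals $z_{y_i}$. The $z_y$ form a centered regular simplex of radius $\rho$.*

*Proof.* Fix $y$ and put $a_j=m_y-m_j$ for $j\ne y$. By equiangularity, $\langle m_k,\bar m\rangle$ is the same for every $k$. So $\langle a_j,m_y-\bar m\rangle=1-c$, and (1) gives
$$
\langle a_j,z_y\rangle=\gamma,\qquad \sum_{j\ne y}a_j=C(m_y-\bar m)=\frac{(C-1)\gamma}{\rho^2}\,z_y. \tag{5}
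$$
Taking the inner product of the second identity with $z_y$ shows that $\|z_y\|=\rho$. By (5) and $e^t\ge1+t$,
$$
e^{\gamma}\sum_{j\ne y}e^{-\langle a_j,z\rangle}
=\sum_{j\ne y}e^{\langle a_j,\,z_y-z\rangle}
\ge(C-1)\Big(1+\frac{\gamma}{\rho^2}\langle z_y,z_y-z\rangle\Big).
$$
This proves (3), because
$$
2\langle z_y,z_y-z\rangle=\|z-z_y\|^2+\big(\rho^2-\|z\|^2\big)\ge\|z-z_y\|^2 .
$$
Thus $\mathrm{CE}_y(z)>\mathcal L^\star$ for $z\ne z_y$, while $\mathrm{CE}_y(z_y)=\mathcal L^\star$ by (5). Since $R$ preserves norms, averaging over $z=Rf(x_i;w)$ and $y=y_i$ gives (4) and its equality case.

Finally, $\sum_yz_y=0$ by (1). For $j\ne y$ we have $\langle z_y-z_j,z_y\rangle=\rho\gamma/\sqrt{\mathcal N}=C\rho^2/(C-1)$, so $\langle z_j,z_y\rangle=-\rho^2/(C-1)$. □

## C. The Proof of Thm. 4.4

**Restatement of Theorem 4.4.** *Under Assumption 4.3, $\delta_{t+1}\le b_{t+1}=\frac2N\sum_{j=1}^tp(t,j)\varepsilon_j$.*

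*Proof.* Relabeling the samples does not change the law of the algorithm. Hence all $N$ terms defining $\delta_t$ are equal, and we may fix $i$. For the same reason, $\mathbb E\sqrt{g(x_k;w_t;T_t)}$ does not depend on $k$. Averaging over $k$ and using concavity of the square root, it is at most $\varepsilon_t$. The same holds for the second run on its own training set.

Let $D_{t,k}\in\mathbb R^2$ list the expected norms of the differences between the two runs' $T$-increments and $w$-increments, given $i_t=k$. The index $i_t$ is independent of the data and the current iterates, so the triangle inequality gives
$$
\delta_{t+1}\le\delta_t+\frac1N\sum_{k=1}^ND_{t,k}. \tag{6}
$$
A nonnegative function $h$ with $L$-Lipschitz gradient satisfies
$$
0\le h\big(u-\nabla h(u)/L\big)\le h(u)-\|\nabla h(u)\|^2/(2L),
$$
so $\|\nabla h\|\le\sqrt{2Lh}$. We apply this to each block in each run. When $k\ne i$ the runs use the same sample, and Assumption 4.3 also applies directly. This gives two estimates:
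$$
D_{t,k}\le s_t:=2\varepsilon_tv_t\quad\text{for all }k,\qquad
D_{t,k}\le A_t\delta_t\quad\text{for }k\ne i. \tag{7}
$$
Using the first for $k=i$ and the second otherwise, (6) becomes $\delta_{t+1}\le F_t\delta_t+s_t/N$. Now $b_{t+1}=F_tb_t+s_t/N$ and $\delta_1=b_1=0$. Since $F_t$ has nonnegative entries, the claim follows by induction. □

## D. The Proof of Thm. 4.5

**Restatement of Theorem 4.5.** *Under Assumption 4.3, with $\eta_t^T=4\beta_t$, the quantity $\mathbb E\frac1N\sum_i\|R_{t+1}-R^{(i)}_{t+1}\|$ is at most $(b_{t+1})_1$, and also at most $\frac2N\sum_{j=1}^t(h_1(j)+h_2(j))\varepsilon_j$.*

*Proof.* Differentiating $e^{uX}e^{(1-u)Y}$ in $u$ gives
$$
e^X-e^Y=\int_0^1e^{uX}(X-Y)e^{(1-u)Y}\,du .
$$
For skew-symmetric $X$ and $Y$, the outer factors are orthogonal, so $\|e^X-e^Y\|\le\|X-Y\|$. Deleting columns cannot increase the norm. The quantity to be bounded is therefore at most $(\delta_{t+1})_1$. By (2), Thm. 4.4 applies and gives the first bound.

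To obtain the form used in [G], average the two estimates in (7) with weights $1/N$ and $q$. This gives $D_{t,k}\le s_t/N+qA_t\delta_t$ for $k\ne i$. Together with $D_{t,i}\le s_t$, inequality (6) yields
$$
\delta_{t+1}\le\frac{\delta_t+s_t}{N}+q\Big(F_t\delta_t+\frac{s_t}{N}\Big)\le\frac{\delta_t+s_t}{N}+q\,b_{t+1}.
$$
Iterating from $\delta_1=0$,
$$
\delta_{t+1}\le\sum_{k=1}^tN^{k-t}\Big(\frac{s_k}{N}+q\,b_{k+1}\Big)
=\frac2N\sum_{j=1}^t\Big(N^{j-t}v_j+(N-1)\sum_{k=j}^tN^{k-t-1}p(k,j)\Big)\varepsilon_j .
$$
The first coordinate is the second bound. □

## E. Details of the Step Size Correction

Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $T=\theta J$. Let $x=\pm\alpha$ with equal probability, and take
$$
g(x;T)=\tfrac12\|e^T-e^{xJ}\|^2=2-2\cos(\theta-x),
$$
with no dependence on $w$. Then $\nabla_Tg=\sin(\theta-x)J$ and $L_T=1$.

Start at $B=0$ with $\beta=1/4$. By (2), the update is $\theta\leftarrow\theta-\sin(\theta-x)$, which preserves $[-\alpha,\alpha]$ for small $\alpha$. So we may take $\Omega=\{\theta J:|\theta|\le\alpha\}$ in [G, Assumption D.2], and $\mathcal H(\Omega)L_\phi\to1$ as $\alpha\to0$.

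After one step, the two runs differ with probability $1/(2N)$, and their angles are then $\pm\sin\alpha$. For fixed $N$ and $\alpha\to0$,
$$
\mathbb E\|R_2-R_2^{(i)}\|\sim\frac{\sqrt2\,\alpha}{N}.
$$
On the other hand, $\varepsilon_1\sim\alpha$. With the step size $\beta$ in place of $4\beta$, the bound of [G, Thm. 4.7] at $t=1$ is asymptotic to
$$
\Big(1-\frac1{2N}\Big)\frac{\sqrt2\,\alpha}{N}.
$$
It is therefore violated for all sufficiently small $\alpha$.
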